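# The Tukey depth does not characterize all discrete distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuesta-Albertos and Nieto-Reyes stated that a discrete distribution on $\mathbb R^p$ is determined by its Tukey depth. No proof of this statement at full strength, simpler or not, can be given, because it is false for every $p\ge2$: we construct two different distributions with the same denumerable, unbounded support and the same Tukey depth. The example also refutes their theorem on random depths when infinitely many directions are allowed. We give short proofs of two parts that remain true. Finitely many random directions with absolutely continuous laws almost surely distinguish a given discrete distribution from any other given distribution. The Tukey depth determines a discrete distribution if its set of values is well ordered, in particular if the support is finite.

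*Key words and phrases:* Tukey depth, random Tukey depth, characterization, discrete distributions, counterexample.

*A.M.S. subject classification:* 62H05.

## 1 Introduction

A depth measures how central a point is with respect to a distribution $P$ on $\mathbb R^p$. Given $x\in\mathbb R^p$ and a unit vector $v$, let $S_{x,v}:=\{y:\langle y-x,v\rangle\ge0\}$. The *Tukey depth* [12] is

$$D_T(x,P):=\inf_{v}P(S_{x,v}).$$

Equivalently, it is the infimum of the masses of all halfspaces, open or closed, that contain $x$. Restricting the directions leads to the depth studied in [1].

**Definition 1.1** *For a nonempty set $V$ of unit vectors, let*

$$D_V(x,P):=\inf\{P(S_{x,v}):v\in V\cup(-V)\}.$$

*When $V$ consists of finitely many independent random directions with a common absolutely continuous law, $D_V$ is the random Tukey depth.*

Whether a depth determines $P$ has been asked many times. For the Tukey depth, Struyf and Rousseeuw [11] gave a positive answer for empirical distributions, and Koshevoy [5] for finitely supported ones (see also [4]). Laketa and Nagy [6] simplified these proofs and treated the measures whose depth takes finitely many values. In the opposite direction, Nagy [8, 9] found different non-discrete distributions with the same depth.

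Call $P$ *discrete* if it is concentrated on a finite or denumerable set. The main theorem of Cuesta-Albertos and Nieto-Reyes [2, Theorem 2.6] asserts that $D_T(\cdot,P)=D_T(\cdot,Q)$ implies $P=Q$ whenever $P$ is discrete and $Q$ is any Borel distribution. Their Theorem 2.3 is the almost sure analogue for $D_V$, with $V$ a finite or denumerable random set. Difficulties with some of the early characterization results were pointed out in [8], and the list of known cases in [7] includes finitely many atoms but not denumerably many. We have not found a discrete counterexample in the literature.

The aim of this work was a simpler proof of the main theorem of [2]. That aim cannot be met, since the theorem is false for $p\ge2$ (Theorem 2.4). So is its random analogue for denumerable $V$ (Corollary 2.6). We prove two parts that survive, with $P$ discrete and $Q$ arbitrary. Theorem 2.2 is the statement of [2] for finitely many random directions, and it also covers the Tukey depth for $p=1$. Theorem 2.3 gives both statements of [2] when the values of the depth are well ordered, which includes every finitely supported $P$.

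Several ideas are borrowed. Reading an atom from a jump of the depth is the idea of [2] (see also [7, Theorem 3]). Recovering a measure level by level, from the outside inwards, goes back to the work on finite supports [11, 5, 6]. The counterexample shares three features with Nagy's examples [8, 9]: heavy tails that leave only a few relevant directions, mass on lines through the origin, and a special atom at the origin.

We do not know whether a bounded support, or finite moments of all orders, would restore the conclusion of [2].

## 2 Main Results

We write $\sigma_{p-1}$ for the surface measure on the unit sphere $\mathbb S^{p-1}$, $H_{x,v}$ for the boundary hyperplane of $S_{x,v}$, and $P(x)$ for $P(\{x\})$. Depths with respect to finite measures are defined by the same formulas as above.

We use one external result, the centerpoint theorem ([10]; see also [3, Lemma 6.3]): *for every finite Borel measure $\rho$ on $\mathbb R^p$ there is a point $x$ with $D_T(x,\rho)\ge\rho(\mathbb R^p)/(p+1)$.* It is needed only in Theorem 2.3.

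Part (a) of the following auxiliary result is Proposition 2.1 of [2], with a shorter proof.

**Proposition 2.1** *Let $P$ be a finite Borel measure on $\mathbb R^p$ and let $x\in\mathbb R^p$.*

*(a) $P(H_{x,v})=P(x)$ for $\sigma_{p-1}$-almost every $v$.*

*(b) If $V$ is dense in $\mathbb S^{p-1}$, then $\inf_{v\in V}P(S_{x,v})=D_T(x,P)$. In particular, $D_V(x,P)=D_T(x,P)$.*

PROOF.- By Tonelli's theorem,

$$\int P(H_{x,v}\setminus\{x\})\,\sigma_{p-1}(dv)=\int_{y\ne x}\sigma_{p-1}\{v:\langle y-x,v\rangle=0\}\,P(dy)=0,$$

which gives (a). If $v_n\to v$, a point outside $S_{x,v}$ is eventually outside $S_{x,v_n}$. Hence $\limsup_nP(S_{x,v_n})\le P(S_{x,v})$ by Fatou's lemma, which gives (b). •

We begin with finitely many random directions. They need not be independent or identically distributed.

**Theorem 2.2** *Let $P\ne Q$ be Borel distributions on $\mathbb R^p$, with $P$ discrete. Let $V$ consist of finitely many random directions, each with a law absolutely continuous with respect to $\sigma_{p-1}$. Then, almost surely, the functions $D_V(\cdot,P)$ and $D_V(\cdot,Q)$ are different.*

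PROOF.- There is a point $z$ with $P(z)>Q(z)$, since otherwise $Q\ge P$ and so $Q=P$. By Proposition 2.1(a), almost surely $Q(H_{z,v})=Q(z)$ for all $v\in V$. Fix such a $V$ and suppose that both depths equal the same function $D$.

Choose $u\in V\cup(-V)$ with $P(S_{z,u})=D(z)$, and let $z_n:=z+u/n$. Since $S_{z_n,u}\subset S_{z,u}\setminus\{z\}$, we have

$$D(z_n)\le D(z)-P(z).$$

For each $v\in V\cup(-V)$, Fatou's lemma gives

$$\liminf_nQ(S_{z_n,v})\ge Q(S_{z,v}\setminus H_{z,v})\ge D(z)-Q(z).$$

As $V$ is finite, $\liminf_nD(z_n)\ge D(z)-Q(z)$. Thus $P(z)\le Q(z)$, a contradiction. •

For $p=1$ we have $D_V=D_T$, so the main theorem of [2] does hold on the line.

**Remark.** Lemma 2.2 of [2] asserts that $\liminf_nD_V(x_n,P)\ge D_V(x,P)-P(x)$ whenever $x_n\to x$, $x_n\neq x$, and $P(H_{x,v})=P(x)$ for all $v\in V$. This fails for infinite $V$, and it is where the argument of [2] breaks down. Let $P$ be uniform on $\{(-1,0),(0,0),(1,0)\}$, and take $x=(0,0)$, $x_n=(0,1/n)$ and $V=\mathbb S^1\setminus\{(0,\pm1)\}$. Then $D_V(x_n,P)=0$, whereas $D_V(x,P)-P(x)=1/3$.

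Infinitely many directions can be handled if the depth values are *well ordered*, that is, if they contain no infinite strictly decreasing sequence. This always holds when $P$ has finite support, because there are then only finitely many values.

**Theorem 2.3** *Let $P$ and $Q$ be Borel distributions on $\mathbb R^p$, with $P$ discrete.*

*(a) If $D_T(\cdot,P)=D_T(\cdot,Q)$ and the set of values of this function is well ordered, then $P=Q$.*

*(b) Let $V$ be an at most denumerable set of random directions, each with a law absolutely continuous with respect to $\sigma_{p-1}$. Almost surely, the implication in (a) holds with $D_V$ in place of $D_T$.*

PROOF.- By Proposition 2.1(a), almost every $v$ satisfies

$$(P+Q)(H_{z,v}\setminus\{z\})=0\quad\text{for every atom }z\text{ of }P.\tag{1}$$

In (b), almost surely all $v\in V$ satisfy (1). In (a), let $V$ be the set of all such directions, so that $D_V=D_T$ by Proposition 2.1(b). In both cases write $D:=D_V(\cdot,P)=D_V(\cdot,Q)$. This function is upper semicontinuous, being an infimum of such functions. Below, $v$ ranges over $V\cup(-V)$.

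A well ordered set of reals is at most denumerable. So, if $P\neq Q$, there is a least value $\alpha$ of $D$ such that the restrictions of $P$ and $Q$ to $\{D=\alpha\}$ differ, and $P$ and $Q$ agree on $\{D<\alpha\}$.

Let $z$ be an atom of $P$ with $D(z)=\alpha$, and let $0<\varepsilon<P(z)$. Choose $v$ with $P(S_{z,v})<\alpha+\varepsilon$. Every interior point $y$ of $S_{z,v}$ has $D(y)\le P(S_{z,v})-P(z)<\alpha$. Hence $P$ and $Q$ agree on that interior, and (1) gives

$$\alpha\le Q(S_{z,v})=P(S_{z,v})-P(z)+Q(z)<\alpha+\varepsilon-P(z)+Q(z).$$

Letting $\varepsilon\to0$, we get $Q(z)\ge P(z)$. Therefore the restriction $\rho$ of $Q-P$ to $U:=\{D\le\alpha\}$ is a nonzero positive measure.

Let $\beta$ be the next value of $D$ after $\alpha$, or $\beta=2$ if there is none. Then $U=\{D<\beta\}$ is open. Given $x\in U$ and $0<\varepsilon<\beta-\alpha$, choose $v$ with $Q(S_{x,v})<D(x)+\varepsilon$. Every point of $S_{x,v}$ has depth less than $\beta$, so $S_{x,v}\subset U$. Since $P(S_{x,v})\ge D(x)$, it follows that $\rho(S_{x,v})<\varepsilon$. Thus $D_T(\cdot,\rho)=0$ on $U$.

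However, $U$ contains a closed ball $B$ with $\rho(B)>0$. By the centerpoint theorem, some point has positive Tukey depth with respect to $\rho|_B$. That point must lie in $B$, a contradiction. •

The last theorem shows that the hypothesis of well ordering cannot be dropped.

**Theorem 2.4** *For every $p\ge2$ there are distributions $P\ne Q$ on $\mathbb R^p$ such that $D_T(x,P)=D_T(x,Q)$ for all $x\in\mathbb R^p$. They have the same support, which is denumerable and has finitely many points in each bounded set.*

PROOF.- If a measure is concentrated on a plane in $\mathbb R^p$, its depth is zero off the plane and equals the planar depth on it. So it suffices to work in

$$E:=\{x\in\mathbb R^3:x_1+x_2+x_3=0\}.$$

For $a\in E$, let $[a]$ be the measure with a unit mass at each of the distinct points obtained by permuting the coordinates of $a$. In particular, $[0]=\delta_0$. Put

$$e:=(2,-1,-1),\qquad q:=0.99,\qquad Rx:=-40x,$$

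and write $R^nm$ for the image of a measure $m$ under $R^n$. For $s\in\{0,1\}$ let

$$m_s:=[se]+2[(5,-3,-2)]+2[(7,s-7,-s)]+2[(15,-15,0)].$$

With $s_0:=0$ and $s_n:=1$ for $n\ge1$, define

$$M:=4000\,\delta_0+\sum_{n\ge0}q^nR^nm_{s_n},\qquad \nu:=\sum_{n\ge0}\left(-\tfrac12\right)^nR^n[s_ne].$$

We call the $n$-th term of either series its $n$-th *layer*. The measures $m_0$ and $m_1$ have masses $37$ and $39$, so the layers of $M$ have total mass $37+39\cdot99=3898$. Also, $\nu(E)=1+3\sum_{n\ge1}(-1/2)^n=0$. Since $q^n\ge2^{-n}$,

$$P:=\frac{M+\nu/10}{7898},\qquad Q:=\frac{M-\nu/10}{7898}$$

are two different probability measures. Both have the support of $M$, which is as stated. The next lemma says that only halfplanes of zero $\nu$-mass matter for their depths.

**Lemma 2.5** *Let $H\subset E$ be a closed halfplane and $y$ a point of its boundary. If $y=0$, assume that the boundary contains no other atom of $M$. Then there is a halfplane $G$, open or closed, with*

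$$y\in G,\qquad\nu(G)=0,\qquad M(G)\le M(H)-|\nu(H)|/10.$$

Granting the lemma, for all such $y$ and $H$ and either choice of sign,

$$D_T(y,M\pm\nu/10)\le M(G)\le(M\mp\nu/10)(H).$$

Take the infimum over $H$. When $y=0$, only countably many directions have been excluded, so Proposition 2.1(b) applies. We obtain $D_T(y,P)\le D_T(y,Q)$ and the reverse inequality. •

PROOF OF LEMMA 2.5. If $\nu(H)=0$, we can always take $G=H$. We first collect some facts about the construction.

Both $M$ and $\nu$ are invariant under permutations of the coordinates. After such a permutation and multiplication by a positive number, every nonzero linear form on $E$ becomes

$$\ell(x)=\eta x_1+\tau(x_2-x_3),\qquad\eta=\pm1,\quad0\le\tau\le\tfrac13.\tag{2}$$

Indeed, for $u,x\in E$ we have $2\langle u,x\rangle=3u_1x_1+(u_2-u_3)(x_2-x_3)$. If $u_1$ is a coordinate of largest modulus and $u_2\ge u_3$, then $0\le u_2-u_3\le|u_1|$.

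The first marginal of $m_1$ is

| $x_1$ | $-15$ | $-6$ | $-3$ | $-2$ | $-1$ | $0$ | $2$ | $5$ | $7$ | $15$ |
|---|---|---|---|---|---|---|---|---|---|---|
| mass | 4 | 4 | 4 | 4 | 6 | 4 | 1 | 4 | 4 | 4 |

That of $m_0$ has mass 4 at each of $-15,-7,-3,-2,5,7,15$, and the rest at $0$.

Thus $m_1$ gives mass 13 to $\{x_1>0\}$ and 22 to $\{x_1<0\}$. The layers $k\ge1$ of $M$ together give these two sets the masses

$$A_+=\frac{22q+13q^2}{1-q^2},\qquad A_-=\frac{13q+22q^2}{1-q^2},\qquad\text{where}\quad A_+-A_-=\frac{9q}{1+q}>4.4.\tag{3}$$

The $k$-th layer of $\nu$, $k\geq1$, has one atom in $\{x_1<0\}$ if $k$ is odd and two if $k$ is even. Its other atoms lie in $\{x_1>0\}$. Summing, the layers $k\ge1$ of $\nu$ give

$$\text{mass }-\tfrac23+\tfrac23=0\text{ to }\{x_1<0\},\qquad\text{mass }-\tfrac43+\tfrac13=-1\text{ to }\{x_1>0\}.\tag{4}$$

We now distinguish three cases.

**A. $y\ne0$ and $0\in H$.** Some coordinate $y_i$ is negative. Take $G=\{x_i<0\}$. Then $\nu(G)=0$ by (4) and $M(G)\le3898$, while $M(H)\ge4000$ and $|\nu(H)|\le4$.

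**B. $0\notin H$.** Let $\Delta:=\{x\in E:\min_ix_i\ge-1\}$, the triangle whose vertices are the permutations of $e$. The sets $R^n(s_n\Delta)$, $n\ge0$, increase from $\{0\}$ and exhaust $E$. Let $n$ be the last index for which $H$ misses $R^n(s_n\Delta)$. Then $H$ contains no atom of the layers $0,\dots,n$ of $\nu$, so

$$|\nu(H)|\le3\cdot2^{-n}\le3q^n.$$

Apply $R^{-n}$ to the plane, divide $M$ by $q^n$ and $\nu$ by $(-1/2)^n$, and lower the indices of the layers by $n$. We keep the same names, and put $s:=s_n$. After this rescaling:

- the layers $k\ge1$ of $M$ and $\nu$ are given by the same formulas as before;
- layer $0$ of $M$ is $m_s$, and all remaining atoms of $M$ and $\nu$ lie in $s\Delta$;
- $H$ misses $s\Delta$ and contains a vertex of $R\Delta$.

It suffices to show that $\nu(H)=0$, or to find $G\ni y$ with $\nu(G)=0$ and $M(G)\le M(H)-0.3$.

Write $H=\{\ell\ge c\}$ with $\ell$ as in (2). The values of $\ell$ at the vertices of $R\Delta$ are $-80\eta$ and $40\eta\pm120\tau$, so $0<c\le80$. Set

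$$(t_0,t_1,t_2,t_3,t_4):=(s,2,3,7,15).$$

For each $j$, the three halfplanes $\{x_i<-t_j\}$, $i=1,2,3$, cover the complement of $t_j\Delta$. Each of them has $\nu$-mass $0$ by (4), and $M$-mass $A_-+16-4j$ by the marginals listed above. In view of (3), one of them serves as $G$ as soon as we find $j$ with

$$H\cap t_j\Delta=\emptyset\qquad\text{and}\qquad M(H)\ge A_++12-4j.\tag{5}$$

**B1. $\tau>1/200$.** For the atoms $a$ of $m_1$, the pair $(|a_1|,|a_2-a_3|)$ is one of

$$(2,0),\ (1,3),\ (5,1),\ (3,7),\ (2,8),\ (7,5),\ (6,8),\ (1,13),\ (15,15),\ (0,30).$$

Hence $|\ell(a)|\ge1/10$, except possibly at the three atoms where $|\ell(a)|$ equals $|1-13\tau|$, $|2-8\tau|$ and $|1-3\tau|$. These quantities can be smaller than $1/10$ only for $\tau$ in the disjoint intervals $(0.06,0.09)$, $(0.23,0.27)$ and $(0.3,1/3]$, respectively. So at most one atom is exceptional, and the others have total $m_1$-mass at least $37$.

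If $a$ is not exceptional and $k\ge2$ is even, then $\ell(R^ka)$ and $\ell(R^{k+1}a)$ have opposite signs and modulus at least $160>c$. Thus one of these two points lies in $H$. Since $37q^3>35.9$ and $1-q^2<0.02$,

$$M(H)\ge\frac{37q^3}{1-q^2}>\frac{35}{1-q^2}+45>A_++12.$$

This is (5) with $j=0$.

In the two remaining subcases $\tau\le1/200$. Every atom $a$ of a layer $k\geq0$ with $a_1\ne0$ has $|a_2-a_3|\le13|a_1|$, and therefore

$$\frac{\ell(a)}{\eta a_1}\ge1-\frac{13}{200}>\frac{14}{15}.\tag{6}$$

**B2. $\tau\le1/200$ and $\eta=-1$.** The only vertex of $R\Delta$ with $\ell>0$ is $Re=(-80,40,40)$, so it is the only one in $H$. The atoms $a$ of the layers $k\ge2$ of $\nu$ have $|a_1|\ge1600$. By (6), they lie in $H$ exactly when $a_1<0$. Hence $\nu(H)=0$ by (4).

**B3. $\tau\le1/200$ and $\eta=1$.** The maximum of $\ell$ on $t\Delta$ is $2t$, so $c>2t_0$. Let $j$ be the largest index with $2t_j<c$. Then $H$ misses $t_j\Delta$.

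For $j=0,1,2,3$ we have $c\le4,6,14,30$, respectively. By (6), $H$ contains all atoms of the layers $k\ge0$ with $a_1\ge5,7,15,40$, respectively. These include all atoms counted in $A_+$, together with mass $12-4j$ from layer $0$. This gives (5).

Let $j=4$. As $H$ contains a vertex of $R\Delta$, we have $c\le40+120\tau<41$. By (6), $H$ contains all atoms with $a_1\ge80$. The only other atoms counted in $A_+$ are $(40,40,-80)$ and $(40,-80,40)$, of mass $q$ each, and $(40,240,-280)$ and $(40,-280,240)$, of mass $2q$ each. At the first and the third, $\ell$ equals $40+120\tau$ and $40+520\tau$, so both lie in $H$. Therefore $M(H)\ge A_+-3q>A_+-4$, which is (5).

**C. $y=0$.** Here $M$ and $\nu$ are the original measures, and $H=\{\ell\ge0\}$ with $\ell$ as in (2). The hypothesis on the boundary excludes $\tau=0,\frac1{13},\frac14,\frac13$. Since $\tau<1/3$, the sign of $\ell$ at each nonzero atom $a$ of $\nu$ is that of $\eta a_1$. By (4) and $\nu(0)=1$, we get $\nu(H)=0$ if $\eta=1$, and $\nu(H)=1$ if $\eta=-1$. Only the second possibility needs attention.

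For a measure $m$, put $d_\ell(m):=m\{\ell>0\}-m\{\ell<0\}$. With $\theta:=q/(1+q)=99/199$,

$$2M(H)=M(E)+M(0)+d_\ell(M),\qquad d_\ell(M)=d_\ell(m_0)-\theta\,d_\ell(m_1).$$

Take first $\eta=1$. For small $\tau>0$ we have $d_\ell(m_1)=13-22$. As $\tau$ increases, the atoms $(-1,7,-6)$ and $(-2,5,-3)$, of mass 2 each, pass to the positive side at $\tau=1/13$ and $\tau=1/4$. No other atom of $m_1$ changes side before $\tau=1/3$. The last two terms of $m_0$ are symmetric about the origin and contribute nothing to $d_\ell(m_0)$. This gives:

| $\tau$ | $(0,\frac1{13})$ | $(\frac1{13},\frac14)$ | $(\frac14,\frac13)$ |
|---|---|---|---|
| $d_\ell(m_1)$ | $-9$ | $-5$ | $-1$ |
| $d_\ell(m_0)$ | $-4$ | $-4$ | $0$ |
| $d_\ell(M)$ | $9\theta-4<\frac12$ | $5\theta-4<-\frac32$ | $\theta<\frac12$ |

A form with $\eta=-1$ is, after exchanging $x_2$ and $x_3$, the negative of a form with $\eta=1$. So it has $d_\ell(M)>-1/2$. The halfplane

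$$G:=\{x_1+(x_2-x_3)/5\ge0\}$$

belongs to the middle column. Hence, when $\eta=-1$, it satisfies $\nu(G)=0$ and $M(G)<M(H)-1/2$, as required. •

The same pair of distributions shows that $V$ cannot be allowed to be denumerable in Theorem 2.2.

**Corollary 2.6** *Let $p\ge2$, let $P\ne Q$ be as in Theorem 2.4, and let $V$ be an infinite sequence of independent directions, uniformly distributed on $\mathbb S^{p-1}$. Then, almost surely, $D_V(x,P)=D_V(x,Q)$ for every $x\in\mathbb R^p$.*

PROOF.- Almost surely $V$ is dense, and then $D_V=D_T$ by Proposition 2.1(b). •
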